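# On Optimal Imitation in Mean-field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a Nash equilibrium of a mean-field game (MFG) can be imitated when the dynamics depend on the population. The best known bound on the Nash imitation gap, due to Ramponi et al., is quadratic in the horizon $H$. With $S$ states, $A$ actions and $N$ demonstrations, it gives $\tilde O(H^2\sqrt{SA/N})$. They asked for lower bounds and for a way to recover a linear dependence on $H$. We answer both questions. For a learner that can simulate its own population, the minimax gap is $\Theta(H^2\sqrt{S/N})$, independent of $A$. If the learner can also run enough single-agent episodes inside the expert population, the minimax gap falls to $\Theta(H\sqrt{S/N})$, even without Lipschitz dynamics. With only $N$ such episodes, the optimal exponent of $H$ is $3/2$ for arbitrary experts and $4/3$ for experts from a small known class. Without access to its own population, every learner needs exponentially many demonstrations.

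## 1 Introduction

In imitation learning (IL), a learner watches an expert and tries to act equally well without seeing rewards. In a mean-field game, the expert is a whole population playing a Nash equilibrium, and the learned policy should again be close to an equilibrium once everybody adopts it. Ramponi et al. [1] measure this by the exploitability of the learned policy, which they call the Nash imitation gap (NIG).

When the transition kernel depends on the population, an imitation error changes the environment itself. In this case the bounds of [1] for behavioral cloning and ordinary adversarial imitation are exponential in the horizon. Their main theorem obtains a quadratic bound from a proxy based on mean-field control (MFC). They also distinguish two forms of access to the game: it may be driven by the learner's population or by the expert's.

We ask which dependence on the horizon is achievable under each form of access, and under both together. We call a single-agent episode inside the expert population a *probe*. Our contributions are the following.

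- We introduce a deviation proxy that bounds the NIG linearly in $H$, with no Lipschitz assumption on the kernel. The bound implies the main theorem of [1] and gives the exact coefficient of its quadratic term.
- We show that the MFC proxy, minimized on samples, achieves a gap independent of the number of actions. This rate is minimax optimal without probes.
- We give a learner that uses probes to get below the quadratic rate. We determine the trade-off between $N$ demonstrations and $M$ probes up to logarithms, and up to a factor $\sqrt S$ in one term.
- We prove that access to the expert population alone forces an exponential number of demonstrations.

The table shows the rates when the reward bound and both Lipschitz constants equal one, $N\ge SH^2$, $SA\le H^2$, and the size condition (3) below holds.

| Access | Expected gap | Result |
|---|---|---|
| Expert population only | $\Omega(\min\{H,e^{cH}/N\})$ | Thm. 6 |
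| Own population only, earlier bound | $\tilde O(H^2\sqrt{SA/N})$ | from [1, Thm. 5] |
| Own population only | $\Theta(H^2\sqrt{S/N})$ | Thms. 2, 3 |
| Both, $M=N$, fixed $S$ and $A$ | $\tilde\Theta(H^{3/2}/\sqrt N)$ | Thms. 2, 3 |
| Both, $M=N$, at most $SAH$ candidate experts | $\tilde\Theta((SA)^{1/3}H^{4/3}/\sqrt N)$ | Thms. 4, 5 |
| Both, $M\ge SAHN$ times logarithms | $\Theta(H\sqrt{S/N})$ | Thms. 2, 3 |

## 2 Background

### 2.1 Mean-field games

An MFG has $S$ states, $A$ actions, a horizon $H$, an initial distribution $\rho_0$, a kernel $P(\cdot|s,a,\rho)$ and rewards $r_n(s,a,\rho)$ for $0\le n<H$. The argument $\rho$ is the state distribution of the population. We call the game *homogeneous* if $r_n$ does not depend on $n$, which is the model of [1]. Policies are Markov, stochastic and non-stationary.

A population using $\pi$ has state and state-action distributions given by $\rho^{(\pi)}_0=\rho_0$ and
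$$\mu_n^{(\pi)}(s,a)=\rho_n^{(\pi)}(s)\pi_n(a|s),\qquad \rho_{n+1}^{(\pi)}=\sum_{s,a}\mu_n^{(\pi)}(s,a)P(\cdot|s,a,\rho_n^{(\pi)}).$$
For a triple $x=(n,s,a)$, write $P_x^\pi=P(\cdot|s,a,\rho_n^{(\pi)})$. A single agent using $\sigma$ inside this population moves according to the kernels $P^\pi_x$. Its trajectory $(s_0,a_0,\dots,s_H)$ has law $\mathbb P^{(\pi)\sigma}$, with state-action marginals $\mu_n^{(\pi)\sigma}$. Its value, and the NIG of $\pi$, are
$$V(\sigma,\rho^{(\pi)})=\sum_{n<H}\big\langle\mu_n^{(\pi)\sigma},r_n(\cdot,\cdot,\rho_n^{(\pi)})\big\rangle,\qquad \mathcal E(\pi)=\max_\sigma V(\sigma,\rho^{(\pi)})-V(\pi,\rho^{(\pi)}).$$
The expert $\pi^E$ satisfies $\mathcal E(\pi^E)=0$. We abbreviate its quantities by $\rho^E_n$, $\mu^E_n$ and $P^E_x$. We keep the two assumptions of [1].

**Assumption 1.** For all $n,s,a,\rho,\rho'$,
$$|r_n(s,a,\rho)-r_n(s,a,\rho')|\le L_r\|\rho-\rho'\|_1,\qquad \|P(\cdot|s,a,\rho)-P(\cdot|s,a,\rho')\|_1\le L_P\|\rho-\rho'\|_1.$$
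We also allow $L_P=\infty$, which means that $P$ is merely continuous.

**Assumption 2.** The function $r_n^E=r_n(\cdot,\cdot,\rho_n^E)$ satisfies $|r_n^E|\le r_{\max}$.

### 2.2 Imitation from samples

The learner knows $\rho_0$ and receives $N\ge1$ independent expert trajectories, with empirical marginals $\hat\mu_n$ and $\hat\rho_n$. It never sees rewards, and it returns a policy $\hat\pi$.

**Own population.** We model unlimited access to the game driven by the learner by giving the learner the function $P$. This is assumed everywhere except in Sec. 4.4. It does not reveal $P^E_x$, because $\rho^E$ is unknown.

**Expert population.** The learner may run $M\ge0$ probes. In a probe it chooses $\sigma$, possibly using all earlier data, and observes one trajectory from $\mathbb P^{(\pi^E)\sigma}$. A probe shows no expert action and no population distribution.

We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $h^2(p,q)=1-\sum\sqrt{pq}$. Recall that $h$ is a metric and that $\mathrm{TV}^2\le2h^2\le\mathrm{KL}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Terms with $M=0$ in a denominator are infinite.

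## 3 Related works

The closest work is [1]. With $\epsilon^{\rm MFC}=\max_n\|\mu_n^{(\pi)}-\mu_n^E\|_1$, called the MFC-ADV error there, its Theorem 5 states
$$\mathcal E(\pi)\le\big((2L_r+r_{\max})H+3L_Pr_{\max}H^2\big)\epsilon^{\rm MFC}.\tag{1}$$
Estimating $\mu_n^E$ in $\ell_1$ costs $\sqrt{SA/N}$, which gives the second row of the table. Lambrecht and Laurière [2] extend the bounds of [1] to common noise and keep the quadratic term. Liao et al. [3] prove statistical bounds for a different task, the recovery of rewards in regularized MFGs. Yardim et al. [4] exhibit exponential dependence on the horizon in the approximation of finite-player games. We know of no earlier improvement of (1) and no minimax lower bound for the NIG that captures population-dependent dynamics.

In games with finitely many players, Tang et al. [5] showed that matching occupancy measures does not control unilateral deviations; see also [6]. Freihaut et al. [7] explore the MDP induced by the other player's expert policy and clone the expert actions they query there. Our probes follow the same intuition. They return no expert actions, however, and the kernels they reveal cannot be copied directly. Those kernels have to be generated by the learner's own population.

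For a single agent with known dynamics and a deterministic expert, Rajaraman et al. [8] obtain the rate $H\sqrt{S/N}$. Theorem 2 covers stochastic experts and population-dependent dynamics. Its proof rests on an exact moment-matching lemma, related to random cubature [9].

Several of our tools are borrowed. Hellinger distances between trajectories were used to improve horizon factors in IL in [10], and Lemma 5 is a variant of their known subadditivity [11]. Exploration by maximal disagreement in a likelihood confidence set appears in [12], and the split into often and rarely visited triples appears in [13]. The last term of Theorem 2 is the rate of reward-free exploration [14]. The lower bounds use soft covering [15], reward shaping [16], the rare-state argument of [8] and a variant of the attractor game of [1].

## 4 Optimal rates for the Nash imitation gap

All proofs are in Appx. A.

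### 4.1 A proxy that is linear in the horizon

An agent can exploit $\pi$ if some deviation has different consequences under the two populations. We measure this by
$$\epsilon_n^{\rm DEV}=\max_\sigma\|\mu_n^{(\pi)\sigma}-\mu_n^{(\pi^E)\sigma}\|_1,\qquad\epsilon^{\rm DEV}=\max_n\epsilon_n^{\rm DEV}.$$
This quantity involves no reward, and its expert side can be sampled by probes.

**Theorem 1.** *For every policy $\pi$ and every $L_P\in[0,\infty]$,*
$$\mathcal E(\pi)\le(2L_r+r_{\max})H\,\epsilon^{\rm MFC}+r_{\max}H\,\epsilon^{\rm DEV}.$$
*If $L_P<\infty$, then also*
$$\mathcal E(\pi)\le\Big((2L_r+r_{\max})H+\tfrac12L_Pr_{\max}(H-1)(H-2)\Big)\epsilon^{\rm MFC}.$$

This is an elementary refinement of the decomposition in [1], and Sec. 5 shows that its quadratic coefficient is exact. The remaining results determine how small the gap can be made from data.

### 4.2 Arbitrary experts: from quadratic to linear

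**Learner.** The learner maintains nested sets of policies $\mathcal C_1\supseteq\dots\supseteq\mathcal C_{M+1}$, with widths
$$D_t=\max_\sigma\max_{\pi,\pi'\in\mathcal C_t}\mathrm{TV}\big(\mathbb P^{(\pi)\sigma},\mathbb P^{(\pi')\sigma}\big).\tag{2}$$
It runs probe $t$ with a maximizing $\sigma$. If $\mathcal C_t$ is empty, then $D_t=0$ and all choices are arbitrary.

Let $c_t(x)$ count the visits to $x$ before probe $t$, and let $\hat P_{t,x}$ be the empirical law of the observed successors. With $\beta=2(S+1)\log(M+1)+2\log(2SAHN)$, set
$$\mathcal C_t=\big\{\pi:\ c_{t'}(x)\,h^2(\hat P_{t',x},P_x^\pi)\le\beta/4\ \text{ whenever }t'\le t\text{ and }c_{t'}(x)>0\big\}.$$
The output is
$$\hat\pi\in\operatorname*{argmin}_{\pi\in\mathcal C_{M+1}}\sum_n\|\mu_n^{(\pi)}-\hat\mu_n\|_1.$$
The extrema exist by continuity and compactness. For $M=0$, this is the MFC-ADV objective of [1] applied to the empirical measures.

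**Theorem 2.** *Let $\Lambda=\log(2SAHN(M+1))$. Then*
$$\mathbb E\,\mathcal E(\hat\pi)\lesssim(L_r+r_{\max})H\sqrt{\frac SN}+r_{\max}H\min\Big\{1,\ L_PH\sqrt{\frac SN},\ \Lambda\sqrt{\frac{S^2AH}M}\Big\}.$$

For $M=0$ the bound does not involve $A$, although $\hat\mu_n$ may be far from $\mu_n^E$. The reason is that some policy stays within $O(\sqrt{S/N})$ of the empirical measures, in expectation, while generating the expert's population *exactly*. Exactness matters because the dynamics can amplify any discrepancy exponentially.

**Lower bound.** For a sufficiently large universal constant $C$, consider sizes with
$$A\ge3,\qquad S\ge C\log A,\qquad H\ge C\log S.\tag{3}$$

**Theorem 3.** *Assume (3) and $N\ge S$. For every learner there are a game and an expert satisfying Assumptions 1 and 2 such that*
$$\mathbb E\,\mathcal E(\hat\pi)\gtrsim L_rH\sqrt{\frac SN}+r_{\max}H\min\Big\{1,\ L_PH\sqrt{\frac SN},\ \sqrt{\frac{SAH}{M\log S}}\Big\}.$$
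*For $M=0$ the game can be taken homogeneous, and (3) can be weakened to $A\ge3$, $S\ge C$, $H\ge4$. The same is true, for every $M$, of the first term alone.*

**Discussion.** Without probes, the two theorems match up to constants whenever $L_PH\ge1$ or $L_r\ge r_{\max}$. So no choice of proxy can remove the quadratic term under the access used for (1).

With $M\ge\Lambda^2SAHN$ probes, the gap is $O((L_r+r_{\max})H\sqrt{S/N})$ for every $L_P$, and this is optimal when $L_r\ge r_{\max}$. With unit constants, the number of demonstrations sufficient for a gap $\varepsilon$ thus falls from $\tilde O(H^4SA/\varepsilon^2)$ to $O(H^2S/\varepsilon^2)$. For intermediate $M$, the probe terms of the two theorems differ by $\sqrt S$ and logarithms.

### 4.3 Finite classes: the exponent 4/3

Suppose that the learner knows a finite class $\Pi$ containing $\pi^E$, and let $\gamma=\log(4|\Pi|N)$. Each $\pi\in\Pi$ has two log-likelihoods. The first is that of the demonstrations under $\mathbb P^{(\pi)\pi}$. The second is that of the probe transitions seen so far under the kernels $P_x^\pi$.

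Let $\mathcal C_1$ consist of the policies whose first log-likelihood is within $\gamma$ of the maximum over $\Pi$. After each probe, discard those whose second log-likelihood is more than $\gamma$ below the maximum over $\Pi$. Choose probes by (2), and return any member of $\mathcal C_{M+1}$. Define
$$\Psi=\min\Big\{\frac{L_PH}{\sqrt N},\ \Big(\frac{L_PSAH}{M\sqrt N}\Big)^{1/3},\ \sqrt{\frac{SAH}M}\Big\}.$$

**Theorem 4.** *This learner satisfies*
$$\mathbb E\,\mathcal E(\hat\pi)\lesssim(L_r+r_{\max})H\sqrt{\gamma/N}+r_{\max}H\,\Psi\sqrt{\gamma\log(M+2)}.$$

**Theorem 5.** *Assume (3), $L_P>0$ and $N\ge L_P^2H^2$. There are a kernel and a class with $|\Pi|\le SAH$ such that every learner, for some reward and some expert in $\Pi$ satisfying Assumptions 1 and 2, has*
$$\mathbb E\,\mathcal E(\hat\pi)\gtrsim L_rH/\sqrt N+r_{\max}H\,\Psi/\sqrt{\log S}.$$
*The learner may return a policy outside $\Pi$.*

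For $L_r\ge r_{\max}$, these bounds match in every parameter up to logarithms. The middle term of $\Psi$ uses both kinds of data. Probes control the kernel at often visited triples, while the demonstrations control it at the others through $L_P$.

### 4.4 Expert population only: an exponential barrier

Behavioral cloning and ordinary adversarial imitation never simulate the learner's population. The next result shows that exponential bounds, such as those of [1, Thms. 3 and 4], are unavoidable for all such methods.

**Theorem 6.** *Let $0<L_P\le1$ and $H\ge4$. Suppose the learner receives the demonstrations and all kernels $P_x^E$, but not the function $P$. There is a homogeneous game with six states, two actions, $L_r=0$ and a deterministic expert for which*
$$\mathbb E\,\mathcal E(\hat\pi)\gtrsim r_{\max}H\min\Big\{1,\ \frac{(1+L_P/2)^{H/2-1}-1}N\Big\}.$$

## 5 An explicit example

The following homogeneous game shows where the quadratic term comes from. At the initial state, three actions lead to $c_0$, $c_1$ and $y$. The states $c_0$, $c_1$ and a fifth state $g$ are absorbing. An agent at $y$ moves to $g$ with probability $\min\{1,L_P\rho(c_1)\}$ and otherwise stays. The reward is $r_{\max}$ at $g$ and $-r_{\max}$ elsewhere. Sending everyone to $c_0$ is an equilibrium, because $g$ is then unreachable.

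Let $\pi$ differ from this expert only by sending a fraction $\epsilon/2$ to $c_1$. Then $\epsilon^{\rm MFC}=\epsilon$, and the best response goes to $y$. As $\epsilon\to0$,
$$\mathcal E(\pi)=2r_{\max}\sum_{n=1}^{H-1}\Big(1-(1-L_P\epsilon/2)^{n-1}\Big)=\tfrac12L_Pr_{\max}(H-1)(H-2)\,\epsilon+O(\epsilon^2).$$
So the quadratic coefficient in Theorem 1 is attained. The error accumulates at $y$, which no demonstration visits. A probe can wait at $y$ and measure this accumulation directly.

## 6 Conclusion

The dependence of the Nash imitation gap on the horizon is governed by the learner's access to the game. It is exponential with the expert population alone, quadratic with the learner's population alone, and linear with both and enough probes.

Three questions remain. Our guarantees are statistical, and we do not provide efficient implementations. The factor $\sqrt S$ between the probe terms of Theorems 2 and 3 is open. Finally, the lower bounds on the probe terms use time-dependent rewards, so homogeneous games might require fewer probes.

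## References

[1] G. Ramponi, P. Kolev, O. Pietquin, N. He, M. Laurière, M. Geist. On imitation in mean-field games. arXiv:2306.14799, 2023.

[2] G. Lambrecht, M. Laurière. Population-aware imitation learning in mean-field games with common noise. arXiv:2605.03357, 2026.

[3] J. Liao, E. X. Fang, Z. Yang, V. Tarokh. Uncovering incentives in large populations: statistical foundations of inverse mean-field games. arXiv:2612.20665, 2026.

[4] B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? AAMAS, 2024.

[5] J. Tang, G. Swamy, F. Fang, Z. S. Wu. Multi-agent imitation learning: value is easy, regret is hard. arXiv:2406.04219, 2024.

[6] A. Bergerault, V. Cevher, N. Mehr. Matching multiple experts: on the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.

[7] T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025.

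[8] N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.

[9] S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

[10] D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[11] D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[12] Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. STOC, 2023.

[13] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

[14] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.

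[15] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

[16] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[17] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[18] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A Proofs of the results

The auxiliary Lemmas 3–6 are stated and proved in Appx. A.4.

### A.1 Decomposition of the gap

**Lemma 1.** *Let $e_n=\|\rho_n^{(\pi)}-\rho_n^E\|_1$. Then*
$$\mathcal E(\pi)\le\sum_n\langle\mu_n^E-\mu_n^{(\pi)},r_n^E\rangle+2L_r\sum_ne_n+r_{\max}\sum_n\epsilon_n^{\rm DEV}.$$
*If $L_P<\infty$, then $\epsilon_n^{\rm DEV}\le L_P\sum_{m<n}e_m$.*

*Proof.* Replacing the reward by $r^E_n$ changes each of $V(\sigma,\rho^{(\pi)})$ and $V(\pi,\rho^{(\pi)})$ by at most $L_r\sum_ne_n$. Next, write
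$$\mu_n^{(\pi)\sigma}-\mu_n^{(\pi)}=(\mu_n^{(\pi)\sigma}-\mu_n^{(\pi^E)\sigma})+(\mu_n^{(\pi^E)\sigma}-\mu_n^E)+(\mu_n^E-\mu_n^{(\pi)}).$$
Pair this with $r_n^E$ and sum over $n$. The first part contributes at most $r_{\max}\sum_n\epsilon_n^{\rm DEV}$. The second contributes at most zero, since $\pi^E$ is an equilibrium. This proves the first claim.

For the second, fix $\sigma$ and let $d_n=\|\mu_n^{(\pi)\sigma}-\mu_n^{(\pi^E)\sigma}\|_1$. Markov kernels do not increase $\ell_1$ distances, and the two kernels at time $n$ differ by at most $L_Pe_n$. Hence $d_{n+1}\le d_n+L_Pe_n$, with $d_0=0$. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $e_n\le\epsilon^{\rm MFC}$. For the second bound, $e_0=0$ gives $\epsilon_n^{\rm DEV}\le(n-1)_+L_P\epsilon^{\rm MFC}$. Sum over $n<H$. ∎

The lower bounds use the following converse.

**Lemma 2.** *Suppose that a reward $r$ gives $V_r(\sigma,\rho^E)=0$ for all $\sigma$. Then $\pi^E$ is an equilibrium for both $r$ and $-r$, and every $\pi$ satisfies*
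$$\mathcal E_r(\pi)+\mathcal E_{-r}(\pi)=\operatorname{osc}(\pi):=\max_\sigma V_r(\sigma,\rho^{(\pi)})-\min_\sigma V_r(\sigma,\rho^{(\pi)}).$$

*Proof.* All policies are optimal against $\rho^E$ for either sign. In the sum, the terms $\pm V_r(\pi,\rho^{(\pi)})$ cancel. ∎

The data do not depend on the sign of the reward. It therefore suffices to bound $\mathbb E\operatorname{osc}(\hat\pi)$ from below, on average over a family of such games.

### A.2 Proofs of the upper bounds

Since $|r_n|\le r_{\max}+2L_r$, every policy has gap at most $(2r_{\max}+4L_r)H$. An event of probability $1/N$ is thus absorbed by the first term of either upper bound. Moreover, if $\hat\pi$ and $\pi^E$ both lie in $\mathcal C_{M+1}$, then $\hat\pi$ satisfies
$$\epsilon_n^{\rm DEV}\le2D_{M+1}\quad\text{for all }n.\tag{4}$$

**Proof of Theorem 2.**

*Confidence sets.* The empirical law $\hat p$ of $k$ samples from a law $p$ on $S$ points satisfies $\Pr(\mathrm{KL}(\hat p\|p)>z)\le(k+1)^Se^{-kz}$ [17, Thm. 11.2.1]. Hence
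$$\Pr\big(kh^2(\hat p,p)>\beta/4\big)\le(k+1)^Se^{-\beta/2}.$$
The successors observed at $x$ can be realized as a prefix of an i.i.d. sequence with law $P^E_x$. By a union bound over $x$ and $k\le M$, the event $\mathcal G=\{\pi^E\in\mathcal C_{M+1}\}$ has probability at least $1-1/N$.

On $\mathcal G$, the triangle inequality gives $c_t(x)h^2(P_x^\pi,P_x^E)\le\beta$ for all $\pi\in\mathcal C_t$. Since $\beta\lesssim S\Lambda$, Lemma 3(a) yields
$$\mathbb E[D_{M+1}1_{\mathcal G}]\lesssim\Lambda\sqrt{S^2AH/M}.\tag{5}$$

*A comparison policy.* Fix $n$. Let $\mathcal F$ be spanned by the $2S$ functions $(s,a)\mapsto1[s=s']$ and $(s,a)\mapsto P(s'|s,a,\rho_n^E)$, indexed by $s'$. It contains the constants. Lemma 4 gives a distribution $\tilde\mu_n$ with $\mathbb E\|\tilde\mu_n-\hat\mu_n\|_1\lesssim\sqrt{S/N}$ and
$$\sum_a\tilde\mu_n(\cdot,a)=\rho_n^E,\qquad\sum_{s,a}\tilde\mu_n(s,a)P(\cdot|s,a,\rho_n^E)=\rho_{n+1}^E.$$
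Set $\tilde\pi_n(a|s)=\tilde\mu_n(s,a)/\rho_n^E(s)$, with an arbitrary choice where $\rho_n^E(s)=0$. Induction on $n$ gives $\rho_n^{(\tilde\pi)}=\rho_n^E$ and $\mu_n^{(\tilde\pi)}=\tilde\mu_n$.

In particular $P_x^{\tilde\pi}=P_x^E$ for every $x$, so $\tilde\pi\in\mathcal C_{M+1}$ on $\mathcal G$. By the choice of $\hat\pi$, the quantity $J=\sum_n\|\mu_n^{(\hat\pi)}-\hat\mu_n\|_1$ satisfies
$$\mathbb E[J1_{\mathcal G}]\lesssim H\sqrt{S/N}.$$

*Final bound.* Apply Lemma 1 to $\hat\pi$. We have
$$\sum_ne_n\le J+\sum_n\|\hat\rho_n-\rho_n^E\|_1,\qquad\sum_n\langle\mu_n^E-\mu_n^{(\hat\pi)},r_n^E\rangle\le r_{\max}J+\sum_n|\langle\mu_n^E-\hat\mu_n,r_n^E\rangle|.$$
Variance bounds give $\mathbb E\|\hat\rho_n-\rho_n^E\|_1\le\sqrt{S/N}$. Since $r^E_n$ is a fixed function, they also give $\mathbb E|\langle\mu_n^E-\hat\mu_n,r_n^E\rangle|\le r_{\max}/\sqrt N$. This accounts for the first term of the theorem.

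On $\mathcal G$, Lemma 1 and (4) give $\sum_n\epsilon_n^{\rm DEV}\le H\min\{2,\ L_P\sum_ne_n,\ 2D_{M+1}\}$. Taking expectations and using (5) gives the second term. ∎

**Proof of Theorem 4.** Consider either stream of observations: the demonstrations, or the probe transitions one at a time. Let $\mathcal L(\pi)$ be its running log-likelihood. Given the past, let $p$ be the true law of the next observation and $q$ the law assigned by $\pi$. Then $\mathbb E_p[q/p]\le1$ and $\mathbb E_p\sqrt{q/p}\le e^{-h^2(p,q)}$. Therefore
$$e^{\mathcal L(\pi)-\mathcal L(\pi^E)}\qquad\text{and}\qquad\exp\Big(\tfrac12\big(\mathcal L(\pi)-\mathcal L(\pi^E)\big)+\sum h^2(p,q)\Big)$$
are nonnegative supermartingales starting at one. Let $\mathcal G$ be the event that none of these $4|\Pi|$ processes ever exceeds $e^\gamma$. By Ville's inequality, $\Pr(\mathcal G)\ge1-1/N$.

On $\mathcal G$, the expert is never discarded, and every surviving policy has $\sum h^2\le3\gamma/2$ in each stream. That is, every $\pi\in\mathcal C_t$ satisfies
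$$Nh^2\big(\mathbb P^{(\pi)\pi},\mathbb P^{(\pi^E)\pi^E}\big)\le\tfrac32\gamma,\qquad\sum_xc_t(x)h^2(P_x^\pi,P_x^E)\le\tfrac32\gamma.$$
The first inequality gives $\epsilon^{\rm MFC}\le2\sqrt{3\gamma/N}$, and hence $\mathrm{TV}(P_x^\pi,P_x^E)\le\Delta:=L_P\sqrt{3\gamma/N}$ for all $x$. Both parts of Lemma 3 now apply with $\beta=3\gamma/2$. Together with (4) and Lemma 1, they give
$$\mathbb E[\epsilon^{\rm DEV}1_{\mathcal G}]\lesssim\min\Big\{L_PH\sqrt{\frac\gamma N},\ \Big(\frac{\gamma\Delta SAH}M\Big)^{1/3},\ \sqrt{\frac{\gamma SAH\log(M+2)}M}\Big\}\lesssim\Psi\sqrt{\gamma\log(M+2)}.$$
Theorem 1 concludes the proof. ∎

### A.3 Proofs of the lower bounds

Let $k=2^d$ be the largest power of two with $3k+3\le S$, so that $k\gtrsim S$. Unused states are unreachable and absorbing, and unspecified rewards are zero. Two actions are named $+$ and $-$, and the others are called *test actions*.

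Both games below have *crowd states* $(j,b)\in\{1,\dots,k\}\times\{\pm\}$. They use the distributions $p_\theta$ on these states, the multisets $\Theta_u$, the sets $\mathcal P_u$ and the functions $f_u$ of Lemma 6. In that lemma the index $u$, which we call a label, can be read from the population by a Lipschitz function but cannot be reliably inferred from $N$ samples. The size conditions in the theorems ensure that the lemma applies.

**Game I.** Take $K=1$ in Lemma 6, and let $0\le\lambda\le\min\{1/H,L_P\eta/4\}$.

The distribution $\rho_0$ is uniform on $k$ initial states. From initial state $j$, action $b\in\{\pm\}$ leads to the absorbing state $(j,b)$, and test actions lead to a state $y$. From $y$, an agent moves to an absorbing state $g_0$ with probability $\lambda f_1(\rho)$, moves to an absorbing state $g_1$ with probability $\lambda(1-f_1(\rho))$, and otherwise stays. The Lipschitz constant of this kernel is at most $4\lambda/\eta\le L_P$.

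Draw $\omega$ uniformly from $\{0,1\}$ and $\theta$ uniformly from $\Theta_\omega$. The expert plays $b$ at $j$ with probability $(1+\eta b\theta_j)/2$, and plays $+$ afterwards. Thus $\rho_n^E=p_\theta$ for $n\ge1$, and $g_\omega$ is unreachable in the expert population.

The reward is $r_{\max}$ at $g_\omega$ and $L_r\operatorname{dist}(\rho,\mathcal P_\omega\cup\{\rho_0\})$ at $y$, with distances in $\ell_1$. The game is homogeneous and satisfies both assumptions and the hypothesis of Lemma 2.

For $n\ge1$, put $z_n=|f_1(\rho_n^{(\hat\pi)})-\omega|$. In the learner's population, an agent at $y$ enters $g_\omega$ with probability $\lambda z_n$. Its reward at $y$ is at least $L_r\eta z_n/2$, because $f_1$ is $(2/\eta)$-Lipschitz and $\rho_n^{(\hat\pi)}$ is at distance $2$ from $\rho_0$. An agent that goes to $y$ is still there at any time $1\le n\le H/2$ with probability at least $1/2$. An agent that joins the crowd earns zero. Hence
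$$\operatorname{osc}(\hat\pi)\ge\frac12\sum_{1\le n\le H/2}\Big(\frac{L_r\eta}2+\frac{r_{\max}\lambda H}4\Big)z_n.$$
If $M=0$ or $\lambda=0$, only the demonstrations carry information about $\omega$. Their two laws are within total variation $1/4$, so $\mathbb Ez_n\ge3/8$. In these cases,
$$\mathbb E\operatorname{osc}(\hat\pi)\gtrsim L_rH\eta+r_{\max}\lambda H^2.\tag{6}$$

**Game II.** Besides the crowd states, there are *test states* $y\in\{\pm\}^d$ and absorbing states $g_+,g_-$. Number the $K=k(A-2)$ pairs of a test state and a test action by $u=1,\dots,K$, and use this $K$ in Lemma 6. The parameters are an integer $\ell\in[d,H/4]$ and numbers $\lambda,\delta\in[0,1/2]$ with
$$2\lambda\delta\le L_P\eta,\qquad\lambda\delta H\le1.\tag{7}$$

*Dynamics.* The distribution $\rho_0$ is uniform on the crowd. The transitions are as follows.

- At $(j,b)$, action $b'\in\{\pm\}$ leads to $(j,b')$, and test actions lead to a fixed test state.
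- At $y$, action $b\in\{\pm\}$ leads to $(y_2,\dots,y_d,b)$. Any test state can thus be reached in $d$ moves.
- At pair $u$, the agent moves to $g_\pm$ with probability $\lambda(1\pm\delta f_u(\rho))/2$ and otherwise stays.

By (7), the kernel is $L_P$-Lipschitz.

*Experts.* Let $W=\lfloor H/(4\ell)\rfloor\ge H/(8\ell)$. For $1\le w\le W$, block $w$ consists of the times $2\ell(w-1)+1,\dots,2\ell w$, and $I_w$ denotes its last $\ell$ times.

Given labels $\omega\in\{0,\dots,K\}^W$, draw $\theta^w$ uniformly from $\Theta_{\omega_w}$, independently over $w$. At time $2\ell(w-1)$, the expert at $(j,\cdot)$ plays $b$ with probability $(1+\eta b\theta_j^w)/2$. At time $2\ell W$ it plays a uniform sign. At all other times it keeps its current sign, and outside the crowd it plays $+$. Then $f_u(\rho_n^E)=1[\omega_w=u]$ during block $w$, and $f_u(\rho_n^E)=0$ outside the blocks.

*Rewards.* The reward is $\pm r_{\max}$ at $g_\pm$. At pair $u$ and time $n$ it is the number $-r_{\max}\lambda\delta(H-1-n)f_u(\rho_n^E)$. This reward does not depend on the current population, and (7) bounds it by $r_{\max}$. An agent absorbed from $u$ at time $n$ collects $H-1-n$ further rewards, so
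$$V(\sigma,\rho^{(\pi)})=r_{\max}\lambda\delta\sum_{n,u}(H-1-n)\,\mu_n^{(\pi)\sigma}(u)\,\big(f_u(\rho_n^{(\pi)})-f_u(\rho_n^E)\big).\tag{8}$$
In particular, Lemma 2 applies.

*From errors to deviations.* Let $F_{w,u}\in[0,1]$ be the average of $f_u(\rho_n^{(\hat\pi)})$ over $n\in I_w$. Define
$$Z_w=\frac1K\sum_{u=1}^KF_{w,u}\ \text{ if }\omega_w=0,\qquad Z_w=1-F_{w,\omega_w}\ \text{ otherwise}.$$
Take any set $B$ of blocks with $\lambda\ell|B|\le1/2$. Consider two deviations that leave the crowd at time $0$ and afterwards test only as follows.

- For each $w\in B$ with $\omega_w=0$, the first plays a pair maximizing $F_{w,u}$ throughout $I_w$.
- For each $w\in B$ with $\omega_w\ne0$, the second plays the pair $\omega_w$ throughout $I_w$.

The first half of each block suffices to reach the required state. Each deviation avoids absorption with probability at least $1/2$. All terms of (8) are nonnegative for the first deviation and nonpositive for the second. Since $H-1-n\ge H/4$ in the blocks,
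$$\operatorname{osc}(\hat\pi)\ge\tfrac18r_{\max}\lambda\delta\ell H\sum_{w\in B}Z_w.\tag{9}$$

*Information.* Suppose $\omega_w=0$, and let $\omega'$ be obtained by changing this label to $u$. Below, data laws are averaged over the $\theta$'s.

Given the $N$ crowd states observed in block $w$, the rest of the demonstrations has the same law under $\omega$ and $\omega'$. By Lemma 6, the two laws of the demonstrations are therefore within total variation $1/4$.

The probe kernels depend only on the labels. They differ only at pair $u$ in block $w$, where their KL divergence is $-\frac\lambda2\log(1-\delta^2)\le\lambda\delta^2$. Let $T_{w,u}$ count the probes absorbed from that pair during that block. Its mean is $\lambda$ times the expected number of visits there. By the chain rule, changing only the probe kernels from $\omega$ to $\omega'$ gives a KL divergence of at most $\delta^2\mathbb E_\omega T_{w,u}$. Changing the demonstrations afterwards costs at most $1/4$ in total variation. Pinsker's inequality now gives
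$$\mathbb E_\omega F_{w,u}+\mathbb E_{\omega'}(1-F_{w,u})\ge\tfrac34-\delta\sqrt{\mathbb E_\omega T_{w,u}}.\tag{10}$$

**Proof of Theorem 3.** Use Lemma 6(i), so that $\eta=\frac18\sqrt{k/N}$. For $M=0$, apply (6) with $\lambda=\min\{1/H,L_P\eta/4\}$. For any $M$, the first term follows from (6) with $\lambda=0$.

For the second term, use Game II with
$$\ell=d,\qquad\lambda=\frac1H,\qquad\delta=\min\Big\{\frac12,\ \frac{L_P\eta H}2,\ \sqrt{\frac{HK}{32dM}}\Big\}.$$
Condition (7) holds. Draw the labels independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,K\}$.

A block has $2d$ steps, so $\sum_u\mathbb E_\omega T_{w,u}\le2dM/H$. Averaging (10) over $u$ and the other labels, and using Jensen's inequality, gives
$$2\,\mathbb EZ_w\ge\tfrac34-\delta\sqrt{2dM/(HK)}\ge\tfrac12.$$
Since $1/8\le\lambda\ell W\le1/4$, we may take all blocks in (9). This gives $\mathbb E\operatorname{osc}(\hat\pi)\gtrsim r_{\max}H\delta$, which is the second term. The larger of the two terms is at least half their sum. ∎

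**Proof of Theorem 5.** Use Lemma 6(ii), so that $\eta=1/(8\sqrt N)$ and the labels determine the expert. Game I with $\lambda=0$ gives the first term with a class of two policies.

For the second term, let $\ell_*=\max\{1,\Psi\sqrt N/L_P\}$. The definition of $\Psi$ gives
$$\ell_*\le H,\qquad L_P\ell_*/\sqrt N\ge\Psi,\qquad SAH/(\ell_*M)\ge\Psi^2.$$
The last inequality uses the third term of $\Psi$ if $\ell_*=1$, and the second term otherwise. Use Game II with
$$\ell=\max\{d,\lfloor\ell_*/4\rfloor\},\qquad\lambda=\frac1{2\ell},\qquad\delta=\min\Big\{L_P\eta\ell,\ \frac14\sqrt{\frac{KW}M}\Big\}.$$
Because $N\ge L_P^2H^2$, we have $L_P\eta H\le1/8$. Hence $\delta\le1/2$ and (7) holds. Since $\ell_*/8\le\ell\le d\ell_*$, we also have $\delta\gtrsim\Psi/\sqrt d$.

Let $\Pi$ consist of the $1+KW\le SAH$ experts with at most one nonzero label. Choose $\omega=0$ with probability $1/2$, and otherwise choose uniformly among the remaining experts. Let $Z$ be the average of the $Z_w$ if $\omega=0$, and otherwise the value of $Z_w$ at the block with nonzero label. Inequality (9), applied to the best single block, gives $\operatorname{osc}(\hat\pi)\ge r_{\max}\delta HZ/16$.

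Each probe is absorbed at most once, so $\sum_{w,u}T_{w,u}\le M$. Averaging (10) over $(w,u)$ gives
$$2\,\mathbb EZ\ge\tfrac34-\delta\sqrt{M/(KW)}\ge\tfrac12.$$
Thus $\mathbb E\operatorname{osc}(\hat\pi)\gtrsim r_{\max}H\Psi/\sqrt d$. Choose whichever of the two games gives the larger bound. ∎

**Proof of Theorem 6.** The states are $o$, $c$ and the absorbing states $z_0,z_1,g_0,g_1$. The actions are $0$ and $1$. Let $\rho_0(o)=p=1/(4N)$ and $\rho_0(c)=1-p$.

There are two games, indexed by $\omega\in\{0,1\}$. At $o$, action $a$ leads to $z_a$. At $c$, action $a$ leads to $g_a$ with probability
$$L_P\big(\rho(z_{1-\omega})+\rho(g_0)+\rho(g_1)\big),$$
and otherwise the agent stays. This kernel is $L_P$-Lipschitz. The reward is $r_{\max}$ at $g_1$ and $-r_{\max}$ at $g_0$. The expert plays $\omega$ at $o$ and $0$ elsewhere. In its population nobody can leave $c$. So Lemma 2 applies, and the kernels $P^E_x$ are the same in both games.

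With probability at least $3/4$, no demonstration starts at $o$. On this event, $\hat\pi$ has the same law in both games. For any $\hat\pi$, the mass $\alpha=\rho_1^{(\hat\pi)}(z_{1-\omega})$ is at least $p/2$ in one of the games.

In that game, let $G_n$ be the mass of $\{g_0,g_1\}$ at time $n$. Then $G_1=0$, and for $n\ge1$,
$$G_{n+1}=G_n+L_P(1-p-G_n)(\alpha+G_n).$$
The sequence is nondecreasing. As long as $G_n\le1/4$, the quantity $\alpha+G_n$ grows by a factor of at least $1+L_P/2$ per step. Therefore
$$G_n\ge\min\big\{1/4,\ \alpha\big((1+L_P/2)^{n-1}-1\big)\big\}.$$
An agent that always plays $a$ is at $g_a$ at time $n$ with probability $G_n$. Hence $\operatorname{osc}(\hat\pi)\ge2r_{\max}\sum_{H/2\le n<H}G_n$. Averaging over $\omega$ proves the claim. ∎

### A.4 Auxiliary lemmas

The first lemma bounds the width that remains after probing.

**Lemma 3.** *Let the sets $\mathcal C_t$ be nested and determined by the data preceding probe $t$, and let $M\ge1$ probes be chosen by (2). Let $\beta\ge1$, and let $\mathcal G$ be an event on which $\pi^E\in\mathcal C_{M+1}$.*

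*(a) If, on $\mathcal G$, $c_t(x)h^2(P_x^\pi,P_x^E)\le\beta$ for all $t$, $x$ and $\pi\in\mathcal C_t$, then*
$$\mathbb E[D_{M+1}1_{\mathcal G}]\le10\sqrt{2\beta SAH\log(eM)/M}.$$

*(b) If, on $\mathcal G$, $\sum_xc_t(x)h^2(P_x^\pi,P_x^E)\le\beta$ and $\max_x\mathrm{TV}(P_x^\pi,P_x^E)\le\Delta$ for all $t$ and $\pi\in\mathcal C_t$, then*
$$\mathbb E[D_{M+1}1_{\mathcal G}]\le14(\beta\Delta SAH/M)^{1/3}.$$

*Proof.* Let $\tau_t$ be the set of triples visited by probe $t$, let $\sigma_t$ be its policy, and let $\mathbb E_t$ be the expectation given the earlier data. Nesting gives $D_{M+1}\le\frac1M\sum_{t\le M}D_t$. On $\mathcal G$, the triangle inequality gives
$$D_t\le2\max_{\pi\in\mathcal C_t}\mathrm{TV}\big(\mathbb P^{(\pi^E)\sigma_t},\mathbb P^{(\pi)\sigma_t}\big).$$

(a) Since $h^2\le1\le\beta$, the hypothesis implies $h^2(P^\pi_x,P^E_x)\le2\beta/(1+c_t(x))$. Lemma 5, with $G$ the set of all triples, gives
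$$D_t1_{\mathcal G}\le10\Big(\mathbb E_t\sum_{x\in\tau_t}\frac{2\beta}{1+c_t(x)}\Big)^{1/2}.$$
A probe visits each triple at most once, so $\sum_t\sum_{x\in\tau_t}(1+c_t(x))^{-1}\le SAH\log(eM)$. Jensen's inequality finishes this part.

(b) Fix an integer $m\ge1$ and take $G=\{x:c_t(x)\ge m\}$. On $\mathcal G$ we have $\sum_{x\in G}h^2(P^\pi_x,P^E_x)\le\beta/m$, so Lemma 5 gives
$$D_t1_{\mathcal G}\le10\sqrt{\beta/m}+2\Delta\,\mathbb E_t\big|\{x\in\tau_t:c_t(x)<m\}\big|.$$
Each triple is counted in at most $m$ probes. Hence
$$\mathbb E[D_{M+1}1_{\mathcal G}]\le10\sqrt{\beta/m}+2\Delta SAHm/M.$$
The cases $\Delta\in\{0,\infty\}$ are trivial. Otherwise let $m_*=(\sqrt\beta M/(\Delta SAH))^{2/3}$. If $m_*\ge1$, take $m=\lceil m_*\rceil\le2m_*$. If $m_*<1$, the claimed bound exceeds one. ∎

The next lemma corrects an empirical measure so that it has given moments exactly. The cost does not depend on the size of the underlying set.

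**Lemma 4.** *Let $\mathcal F$ be a linear space of functions on a finite set $X$, of dimension $D$ and containing the constants. Let $\hat\mu$ be the empirical law of $N$ independent samples from $\mu$. There is a distribution $\tilde\mu$, depending on the sample, such that $\tilde\mu(f)=\mu(f)$ for all $f\in\mathcal F$ and $\mathbb E\|\tilde\mu-\hat\mu\|_1\lesssim\sqrt{D/N}$.*

*Proof.* Let $\mathcal K=\{\nu\ge0:\nu(f)=\mu(f)\text{ for all }f\in\mathcal F\}$. This is a nonempty compact convex set of probability distributions. Let $\tilde\mu$ be a point of $\mathcal K$ closest to $\hat\mu$ in $\ell_1$. The minimax theorem and linear programming duality give
$$\mathrm{TV}(\tilde\mu,\hat\mu)=\max_{g\in[0,1]^X}\min_{\nu\in\mathcal K}\big(\nu(g)-\hat\mu(g)\big)=\max_{g\in[0,1]^X}\ \max_{f\in\mathcal F,\ f\le g}\big(\mu(f)-\hat\mu(g)\big).$$
For such $f$ and $g$ we have $f\le f_+\le g\le1$. Therefore
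$$\mu(f)-\hat\mu(g)\le(\mu-\hat\mu)(f_+)=\int_0^1(\mu-\hat\mu)\{f>t\}\,dt\le\sup_{f'\in\mathcal F}\big|(\mu-\hat\mu)\{f'>0\}\big|.$$
The positivity sets of a $D$-dimensional linear space have VC dimension at most $D$ [18, Thm. 13.9]. For a class of VC dimension at most $D$, the expected supremum on the right is $\lesssim\sqrt{D/N}$ [19, Thm. 8.3.23]. ∎

The third lemma compares two trajectory laws, using Hellinger errors on one set of triples and total variation errors on the rest.

**Lemma 5.** *Let $\mathbb P$ and $\mathbb Q$ be trajectory laws with the same initial distribution and policy, and with kernels $P_x$ and $Q_x$. Write $x_n=(n,s_n,a_n)$. For every set $G$ of triples,*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le5\sqrt v+\mathbb E_{\mathbb P}\sum_{n:\,x_n\notin G}\mathrm{TV}(P_{x_n},Q_{x_n}),\qquad v=\mathbb E_{\mathbb P}\sum_{n:\,x_n\in G}h^2(P_{x_n},Q_{x_n}).$$

*Proof.* Let $q_n=Q_{x_n}(s_{n+1})/P_{x_n}(s_{n+1})$, so that $\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P}(1-\prod_nq_n)_+$. For $a,b\ge0$ we have $(1-ab)_+\le(1-a)_++(1-b)_+$. Hence
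$$\Big(1-\prod_nq_n\Big)_+\le Y+\sum_{n:\,x_n\notin G}(1-q_n)_+,\qquad Y=\Big(1-\prod_{n:\,x_n\in G}q_n\Big)_+.$$
The expectation of the last sum is the second term of the claim. It remains to prove $\mathbb EY\le5\sqrt v$.

Put $u_n=(\sqrt{q_n}-1)1[x_n\in G]$. Then
$$Y\le2\Big|\sum_nu_n\Big|+4\sum_nu_n^2.$$
Indeed, if some $u_n<-1/2$, the right side exceeds one. Otherwise the inequality follows from $1-z\le-\log z$ and from $\log(1+u)\ge u-u^2$ for $u\ge-1/2$.

Given the past and $x_n\in G$, the variable $u_n$ has mean $-h^2(P_{x_n},Q_{x_n})$ and second moment at most $2h^2(P_{x_n},Q_{x_n})$. Splitting $\sum_nu_n$ into a martingale and its drift gives $\mathbb E|\sum_nu_n|\le\sqrt{2v}+v$. Thus $\mathbb EY\le2\sqrt{2v}+10v$, which is at most $5\sqrt v$ when $\sqrt v\le1/5$. For larger $v$, use $Y\le1$. ∎

The last lemma supplies the hidden labels. For $\theta\in\{\pm1\}^k$, define $p_\theta(j,b)=(1+\eta b\theta_j)/(2k)$, and let $\bar p$ be the uniform law on the crowd states.

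**Lemma 6.** *Let $K\ge1$ and $k\ge C_1\log(2K)$, for a sufficiently large universal $C_1$. Suppose that either (i) $N\ge k$ and $\eta=\frac18\sqrt{k/N}$, or (ii) $\eta=1/(8\sqrt N)$. There are nonempty multisets $\Theta_0,\dots,\Theta_K$ in $\{\pm1\}^k$, which are singletons in case (ii), with the following properties.*

1. *The averages $Q_u$ of $p_\theta^{\otimes N}$ over $\theta\in\Theta_u$ satisfy $\mathrm{TV}(Q_u,Q_0)\le1/4$.*
2. *Let $\mathcal P_u=\{p_\theta:\theta\in\Theta_u\}$ and $f_u(\rho)=\big(1-2\operatorname{dist}(\rho,\mathcal P_u)/\eta\big)_+$. Then $f_u$ is $(2/\eta)$-Lipschitz, equals one on $\mathcal P_u$, and vanishes at $\bar p$ and on every $\mathcal P_{u'}$ with $u'\ne u$.*

*Proof.* Fill each $\Theta_u$ with $m$ independent uniform points, where $m=\lceil e^{k/32}\rceil$ in case (i) and $m=1$ in case (ii).

By Hoeffding's inequality, two independent points differ in fewer than $k/4$ coordinates with probability at most $e^{-k/8}$. So, except with probability $4(K+1)^2e^{-k/16}$, any two points from different multisets differ in at least $k/4$ coordinates. They then satisfy $\|p_\theta-p_{\theta'}\|_1\ge\eta/2$. Since $\|p_\theta-\bar p\|_1=\eta$, property 2 follows.

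The density of $p_\theta^{\otimes N}$ with respect to $\bar p^{\otimes N}$ has second moment $(1+\eta^2)^N\le e^{N\eta^2}$. In case (ii), this gives $\|Q_u-\bar p^{\otimes N}\|_1\le\sqrt{e^{1/64}-1}<1/4$ for every $u$.

In case (i), let $\bar Q$ be the average of $p_\theta^{\otimes N}$ over the whole cube. Then $Q_u$ is a mean of $m$ independent terms with expectation $\bar Q$, and Cauchy–Schwarz gives
$$\mathbb E\|Q_u-\bar Q\|_1\le\sqrt{e^{k/64}/m}\le e^{-k/128}.$$
By Markov's inequality, $\|Q_u-\bar Q\|_1\le1/4$ for all $u$, except with probability $4(K+1)e^{-k/128}$.

In both cases the triangle inequality gives property 1. For large $C_1$ the failure probabilities sum to less than one, so suitable multisets exist. ∎
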